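# Token-weighted Direct Preference Optimization Can Be Exponentially Ill-conditioned

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) trains a policy by fitting its implicit reward, and policies with nearly equal implicit rewards are nearly equal at every response length. Token-weighted DPO (TwDPO) reweights the tokens in this reward, with weights that may depend on the whole response. We show that this change can destroy stability. Consider responses of length $L$ and weights that average to $1$ and lie in $[1-\delta,1+\delta]$, for a fixed $0<\delta<1$. The worst-case condition number of the map from implicit reward to policy is $(1-\delta^2)^{-L/2}$, up to a factor $O_\delta(L)$. For small $\delta$ and large $L$, there are weights for which perturbing a 0/1 reward by $\exp(-(\gamma-O(\delta))\delta^2L)$ reverses the answer that the TwDPO solution favors. The constant $\gamma=0.3474\ldots$ is optimal. Finally, for $\delta\le1/6$, the worst case turns from polynomial to exponential in $L$ once the weights can look ahead by order $1/\delta^2$ tokens.

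## 1 Introduction

DPO (Rafailov et al., 2023) aligns a language model with preferences by treating its log-probability ratio to a reference model as a reward. The loss sees the policy only through this implicit reward. That is enough, because the reward determines the policy stably. If all reward margins are correct to within $\beta\eta$, where $\beta$ is the KL coefficient, then the policy is correct to within $\eta/4$ in total variation (TV).

Huang et al. (2026) introduce TwDPO, which multiplies each token's log-ratio by a weight. Their AttentionPO takes the weights from the attention of a judge that has read the finished response, so a token's weight can depend on later tokens. They assume that the weights are within $\delta$ of $1$ and that token log-ratios are bounded by $C$. At length $L$, they prove that the policy whose implicit reward equals the true reward is within TV distance $2\sqrt{\delta CL}$ of the optimum of a token-weighted RL objective.

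However, training never matches a reward exactly. One would like to extend their guarantee by showing that a nearly exact fit gives nearly the same policy, as it does for DPO.

In this work, we determine how far such an extension can go under their assumption on the weights. We study the **condition number**, the largest ratio of the TV distance between two policies to the discrepancy between their reward margins, measured in units of $\beta$. It depends on how much of the response a weight can see.

| Weight of token $t$ depends on | Worst-case condition number |
|---|---|
| tokens before $t$ | at most $1/(4(1-\delta))$ |
| tokens up to $t+1/(36\delta^2)$, with $\delta\le1/6$ | at most $2\sqrt{1+72\delta^2L}$ |
| tokens up to $t+768/\delta^2$ | at least $e^{\Omega(\delta^2L)}$ |
| the whole response | $(1-\delta^2)^{-L/2}$, up to a factor $O_\delta(L)$ |

*Table 1: Theorems 1 and 3. The lower bounds are for fixed $0<\delta<1$ and large $L$.*

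The weights that attain the last row are simple: they favor whichever of two tokens is in the minority. At $\delta=1/2$ and $L=300$, the condition number already exceeds $10^{16}$.

The instability also affects policies that are far apart. For small $\delta$ and large $L$, Theorem 2 constructs two policies that favor opposite final answers and have exponentially close TwDPO losses on every dataset. It also finds the best exponent, to leading order in $\delta$.

## 2 Methodology

We fix notation (§2.1), recall TwDPO (§2.2), and define its condition number (§2.3). We then reduce the problem to a betting game with two accounts (§2.4).

### 2.1 Notations

We fix one prompt and omit it. A response is a sequence $y=(y_1,\dots,y_L)$. Each prefix has a finite nonempty set of allowed next tokens, and every policy gives each of them positive probability. Shorter responses can be padded with a forced token of weight $1$. We write $\sigma$ for the sigmoid and set
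$$\lambda=\operatorname{artanh}\delta,\qquad \Lambda=\cosh\lambda=(1-\delta^2)^{-1/2}.$$
Thus $1\pm\delta=e^{\pm\lambda}/\Lambda$.

We use Hoeffding's lemma, the Azuma–Hoeffding inequality, Kolmogorov's maximal inequality, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use Ville's inequality: a nonnegative supermartingale started at $m_0$ reaches $m$ with probability at most $m_0/m$.

### 2.2 Preliminaries

Given weights $w_t(y)$, the implicit reward of a policy $\pi$ is
$$r_\pi(y)=\beta\sum_{t=1}^L w_t(y)\log\frac{\pi(y_t\mid y_{<t})}{\pi_{\rm ref}(y_t\mid y_{<t})}.$$
When $y$ is preferred to $y'$, the TwDPO loss is $-\log\sigma(r_\pi(y)-r_\pi(y'))$. DPO is the case $w_t\equiv1$. We adopt the assumption of Huang et al. (2026, Appendix B) on the weights, with $0<\delta<1$.

**Assumption 1 (Admissible Weights).** *Every response satisfies $\sum_tw_t(y)=L$ and $\max_t|w_t(y)-1|\le\delta$.*

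Our upper bounds do not need their bound $C$ on token log-ratios. The policies in our examples satisfy it with a uniform reference and $C=\max\{1,1/\beta\}$.

We call $\pi$ the **TwDPO solution** for a reward $r$ if $r_\pi-r$ is constant. This is the policy that Huang et al. denote by $\tilde\pi^*$. It minimizes the population loss when preferences follow the Bradley–Terry model $\Pr(y\succ y')=\sigma(r(y)-r(y'))$.

### 2.3 The Condition Number

For two policies $P$ and $Q$, let
$$u_t=\log\frac{P(y_t\mid y_{<t})}{Q(y_t\mid y_{<t})},\qquad \Delta(y)=\frac{r_P(y)-r_Q(y)}\beta=\sum_tw_t(y)u_t.$$
Put $\|\Delta\|=\max_y\Delta(y)-\min_y\Delta(y)$. The margins of $P$ and $Q$ differ by at most $\beta\|\Delta\|$ on every pair. Since $\log\sigma$ is 1-Lipschitz, so do their average losses on every dataset. We define
$$K(L,\delta)=\sup\frac{\mathrm{TV}(P,Q)}{\|\Delta\|},$$
where the supremum is over vocabularies, admissible weights and policies $P\ne Q$. Equation (6) below shows that $\|\Delta\|=0$ forces $P=Q$. Hence the ratio is defined, and a TwDPO solution is unique when it exists.

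### 2.4 Mathematical Derivation

#### 2.4.1 Deriving Two Accounts from the Weights

For $\eta>0$, define
$$U_t=\sum_{i\le t}u_i,\qquad A_t=\eta+\delta\sum_{i\le t}|u_i|,\qquad a_t=A_t+U_t,\qquad b_t=A_t-U_t.$$
We view $a$ and $b$ as two accounts that start at $\eta$. They take opposite sides of each bet $u_t$, and each receives a rebate $\delta|u_t|$.

Suppose that the weights are admissible and $\eta>\|\Delta\|$. At every prefix, some next token has $u_t\le0$ and some has $u_t\ge0$. So every prefix has a *falling* completion, on which all later $u_t$ are nonpositive, and a *rising* completion, on which they are nonnegative. Completing the empty prefix gives $\min\Delta\le0\le\max\Delta$, and therefore $|\Delta|<\eta$ everywhere.

For a falling completion $y$ of a prefix of length $t$,
$$-\eta<\Delta(y)\le\sum_{i\le t}w_i(y)u_i\le\sum_{i\le t}(u_i+\delta|u_i|).\tag{1}$$
Thus $a_t>0$. A rising completion gives $b_t>0$ in the same way.

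Let $v_t$ be the TV distance between $P(\cdot\mid y_{<t})$ and $Q(\cdot\mid y_{<t})$. Since $b_t>0$ for every next token, every next token has $u_t\le b_{t-1}/(1-\delta)$. Hence
$$v_t=\mathbb E_P[(1-e^{-u_t})^+\mid y_{<t}]\le b_{t-1}/(1-\delta).$$
Exchanging $P$ and $Q$ gives the same bound with $a_{t-1}$.

**Lemma 1 (Solvency).** *If the weights are admissible and $\eta>\|\Delta\|$, then $a_t,b_t>0$ at every prefix, and $v_t\le\min\{a_{t-1},b_{t-1}\}/(1-\delta)$.*

#### 2.4.2 Deriving a Policy That Makes the Bets Fair

Fix a prefix, and let $p,q$ be the next-token distributions of $P,Q$, with $u=\log(p/q)$. Define the next-token distribution of a third policy by
$$R=\frac1Z\,\frac{p-q}{\log p-\log q},$$
where the second fraction equals $p$ when $p=q$, and $Z$ normalizes. This fraction is the logarithmic mean, which lies between $\min\{p,q\}$ and $(p+q)/2$. So $Z\le1$ and $R\ge\min\{p,q\}$. Moreover, $\mathbb E_Ru=Z^{-1}\sum(p-q)=0$.

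Now sample a response from $R$, and mark each sampled token with probability $1-\min\{p,q\}/R$. Given the prefix, token $t$ is marked with probability $v_t$. The probability of producing $y$ with no mark is at most $\min\{P(y),Q(y)\}$. Thus $\mathrm{TV}(P,Q)$ is at most the probability of some mark. Union bounds give, for every $m>0$,
$$\mathrm{TV}(P,Q)\le\sum_t\mathbb E_Rv_t,\qquad \mathrm{TV}(P,Q)\le R\big(\max_tv_t>m\big)+Lm.\tag{2}$$

We also need a second-moment bound. At a fixed prefix,
$$\frac pR=Ze^{u/2}\frac{u/2}{\sinh(u/2)},\qquad \frac qR=Ze^{-u/2}\frac{u/2}{\sinh(u/2)}.$$
Averaging the two and taking expectations gives $1/Z=\mathbb E_R[\frac u2\coth\frac u2]\le1+\mathbb E_Ru^2/12$. Since $\sinh(x)/x\le e^{x^2/6}$,
$$\mathrm{KL}(R\|p)=\mathrm{KL}(R\|q)=-\log Z+\mathbb E_R\log\frac{\sinh(u/2)}{u/2}\le\frac{\mathbb E_Ru^2}8.$$
The chain rule, Pinsker's inequality and the triangle inequality now give
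$$\mathrm{TV}(P,Q)\le\frac12\Big(\sum_t\mathbb E_Ru_t^2\Big)^{1/2}.\tag{3}$$

**Lemma 2 (Fair Policy).** *For any $P$ and $Q$, the process $U_t$ is a martingale under $R$, and (2) and (3) hold.*

#### 2.4.3 Deriving Weights from the Accounts

Our examples use a converse of Lemma 1. Suppose that $u_t\equiv0$ on a fixed set $I$ of $n_0\ge1$ positions before $L$. Put $S=\sum_{t<L}\operatorname{sign}u_t$, and suppose that every response satisfies
$$|S|\le n_0,\qquad |U_L|\le A_{L-1}.\tag{4}$$
With $\theta=U_L/A_{L-1}\in[-1,1]$, set
$$w_L=1,\qquad w_t=1+\frac{\delta\theta S}{n_0}\quad(t\in I),\qquad w_t=1-\delta\theta\operatorname{sign}u_t\quad\text{otherwise}.$$
These weights sum to $L$ and are within $\delta$ of $1$. They give $\Delta=U_L-\theta(A_{L-1}-\eta)=\theta\eta$.

**Lemma 3 (Realization).** *Given such a set $I$ and (4), there are admissible weights with $w_L=1$ and $|\Delta|\le\eta$ on every response.*

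## 3 Results

We determine the exponential rate of $K$ (§3.1), then the smallest perturbation that can reverse an answer (§3.2), and finally the lookahead that instability requires (§3.3).

All examples use the vocabulary $\{-1,+1\}$ and *stakes* $x_t\ge0$ determined by $y_{<t}$. The *symmetric pair* with these stakes is
$$P(y_t\mid y_{<t})=\sigma(x_ty_t),\qquad Q(y_t\mid y_{<t})=\sigma(-x_ty_t).$$
It has $u_t=x_ty_t$.

### 3.1 Main Result

**Bounding the growth of the accounts.** Let $\eta>\|\Delta\|$, and consider one step $u$ from $(a,b)$ to $(a',b')$. Let $\varepsilon=1$ if $u\ge0$ and $\varepsilon=-1$ otherwise. Then
$$a'=a+e^{\varepsilon\lambda}u/\Lambda,\qquad b'=b-e^{-\varepsilon\lambda}u/\Lambda.$$
Both are positive by Lemma 1. Applying $\sqrt{a'b'}\le\frac12(\alpha a'+b'/\alpha)$ with $\alpha=e^{-\varepsilon\lambda}\sqrt{b/a}$ gives
$$\sqrt{a'b'}\le\Lambda\sqrt{ab}+\frac{b-a}{2\Lambda\sqrt{ab}}\,u.\tag{5}$$
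The coefficient of $u$ does not depend on $\varepsilon$, so the last term has mean zero under $R$. Therefore $\mathbb E_R\sqrt{a_tb_t}\le\eta\Lambda^t$. We combine this with Lemma 1, (2) and $\min\{a,b\}\le\sqrt{ab}$, and let $\eta\downarrow\|\Delta\|$:
$$\mathrm{TV}(P,Q)\le\frac{\Lambda^L}{(1-\delta)(\Lambda-1)}\,\|\Delta\|.\tag{6}$$

**Attaining the rate.** Let $n_0=\lceil\lambda^{-1}\log(8\Lambda L)\rceil$, and suppose $L\ge n_0+2$. Let $n$ be the largest odd integer with $n\le L-n_0-1$, and write $S_t=y_1+\dots+y_t$. Take the symmetric pair with stakes
$$x_t=\frac{2\delta}{1-\delta^2}\cdot\frac{a_{t-1}b_{t-1}}{a_{t-1}+b_{t-1}}.$$
Betting stops after token $n$, or earlier if $|S_t|$ reaches $n_0$. All later stakes are zero.

Put $z_t=U_t/A_t$. While betting continues, substitution gives
$$a_t=a_{t-1}\frac{1-\delta z_{t-1}y_t}{1-\delta y_t},\qquad b_t=b_{t-1}\frac{1-\delta z_{t-1}y_t}{1+\delta y_t}.$$
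Both accounts stay positive, and $a_t/b_t=e^{2\lambda S_t}$. It follows that
$$z_t=\tanh(\lambda S_t),\qquad U_t=\sqrt{a_tb_t}\,\sinh(\lambda S_t),\qquad \sqrt{a_tb_t}=\eta\Lambda^t\prod_{i\le t}(1-\delta z_{i-1}y_i).\tag{7}$$

Lemma 3 applies with $I=\{n+1,\dots,n+n_0\}$ and gives $\|\Delta\|\le2\eta$. On the betting tokens, its weights are
$$w_t(y)=1-\delta y_t\tanh(\lambda S),$$
where $S$ is the sum of those tokens. The minority token is weighted up and the majority token is weighted down.

**Bounding the distance from below.** The product in (7) is the density, relative to fair coins, of the walk
$$\widetilde{\Pr}(y_t\mid y_{<t})=\tfrac12\big(1-\delta y_t\tanh(\lambda S_{t-1})\big).$$
We show that this walk rarely reaches $\pm n_0$. With $z=\tanh(\lambda S)$, we have $\cosh(\lambda(S\pm1))=\Lambda(1\pm\delta z)\cosh(\lambda S)$. Hence
$$\widetilde{\mathbb E}[\cosh(\lambda S_t)\mid S_{t-1}=S]=\Lambda(1-\delta^2z^2)\cosh(\lambda S)\le\frac{\cosh(\lambda S)}\Lambda+\Lambda\delta^2.$$
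Since $1-1/\Lambda\ge\delta^2/2$, induction gives $\widetilde{\mathbb E}\cosh(\lambda S_t)\le2\Lambda$. By Markov's inequality and a union bound, the walk reaches $\pm n_0$ by time $n$ with probability at most $4\Lambda Le^{-\lambda n_0}\le1/2$.

Because $n$ is odd, $|\sinh(\lambda S_n)|\ge\sinh\lambda\ge\delta$. So (7) gives, under fair coins,
$$\mathbb E|U_L|\ge\tfrac12\eta\delta\Lambda^n.$$
All stakes are proportional to $\eta$. As $\eta\to0$ with $L$ fixed, $P(y)-Q(y)=2^{-L}U_L+O(\eta^2)$, so $\mathrm{TV}(P,Q)=\frac12\mathbb E|U_L|+O(\eta^2)$. Dividing by $2\eta$ shows that $K\ge\delta\Lambda^n/8$. Finally, $\Lambda^{n_0+2}\le e^{\lambda(n_0+2)}\le8\Lambda e^{3\lambda}L$. This proves our main result.

**Theorem 1 (Exact Exponential Rate).** *Let $0<\delta<1$, $n_0=\lceil\lambda^{-1}\log(8\Lambda L)\rceil$ and $L\ge n_0+2$. Then*
$$\frac\delta8\Lambda^{L-n_0-2}\le K(L,\delta)\le\frac{\Lambda^L}{(1-\delta)(\Lambda-1)}.$$
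*In particular, for positive constants that depend only on $\delta$,*
$$\frac{c_\delta}L(1-\delta^2)^{-L/2}\le K(L,\delta)\le C_\delta(1-\delta^2)^{-L/2}.$$

For $\delta=1/2$ and $L=300$ we have $n_0=15$, and the lower bound is $(4/3)^{283/2}/16>10^{16}$.

### 3.2 Reversing the Answer

The two policies in Theorem 1 are very close to each other. To separate them by a constant, the accounts must grow on typical responses and not only in expectation. This changes the exponent. Let $\xi=1.1996\ldots$ be the positive root of $\xi\tanh\xi=1$, and put
$$\gamma=\frac1{2\xi^2}=0.3474\ldots$$
Appendix A derives the following result.

**Theorem 2 (Reversal Threshold).** *There are absolute constants $c,\delta_0>0$, with $c\delta_0<\gamma$, such that the following hold for each fixed $0<\delta\le\delta_0$.*

*(a) For all admissible weights and all policies, $\|\Delta\|<e^{-(\gamma+c\delta)\delta^2L}$ implies $\mathrm{TV}(P,Q)\le3Le^{-\delta^4L/2}$.*

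*(b) Fix $\beta>0$. Let $\pi_{\rm ref}$ be uniform on $\{-1,+1\}^L$, let $r(y)=\mathbf 1\{y_L=1\}$, and let $\eta=e^{-(\gamma-c\delta)\delta^2L}$. For all large $L$, there are admissible weights and a reward $r'$ with $\max_y|r(y)-r'(y)|\le\beta\eta$, such that $r$ and $r'$ have TwDPO solutions $P$ and $Q$ with*
$$P(y_L=1)=\sigma(1/\beta),\qquad Q(y_L=1)=\sigma(-1/\beta)+o(1)\quad(L\to\infty).$$

For small $\beta$, the policy $P$ earns almost all of the reward $r$ and $Q$ earns almost none. Yet their losses differ by at most $2\beta\eta$ on every dataset.

**Sample complexity.** No choice of comparisons removes this difficulty. Suppose that a learner knows everything in (b) except whether the reward is $r$ or $r'$, and adaptively requests $N$ Bradley–Terry comparisons. Bernoulli laws whose logits differ by $d$ have KL divergence at most $d^2/8$. So the two laws of the transcript have KL divergence at most $N\beta^2\eta^2/2$.

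On the other hand, $\mathrm{TV}(P,Q)\ge\tanh\frac1{2\beta}-o(1)$. For large $L$, an output within $\frac13\tanh\frac1{2\beta}$ of the solution therefore identifies the reward. Success with probability $2/3$ under both rewards requires the transcript laws to be at TV distance at least $1/3$. Pinsker's inequality then gives $N\ge4/(9\beta^2\eta^2)$.

**Corollary 1 (Exponentially Many Comparisons).** *In the setting of Theorem 2(b), finding the TwDPO solution to TV accuracy $\frac13\tanh\frac1{2\beta}$, with probability $2/3$ under both rewards, takes at least $\frac4{9\beta^2}e^{2(\gamma-c\delta)\delta^2L}$ comparisons.*

### 3.3 Impact of Lookahead

We say that the weights have *lookahead* $h$ if each $w_t$ is determined by $y_{\le t+h}$.

**Weights fixed before the token.** Suppose that $w_t$ is determined by $y_{<t}$. The standard argument for DPO then applies. Conditioning on the prefix and using Pinsker's inequality,
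$$\|\Delta\|\,\mathrm{TV}(P,Q)\ge\mathbb E_P\Delta-\mathbb E_Q\Delta\ge(1-\delta)\big(\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\big)\ge4(1-\delta)\mathrm{TV}(P,Q)^2.$$

**Short lookahead.** Let $\delta\le1/6$ and $\eta>\|\Delta\|$. Suppose that the lookahead is $h=\lfloor1/(36\delta^2)\rfloor$, which covers every smaller lookahead. Split the positions into $J=\lceil L/h\rceil\le1+72\delta^2L$ consecutive blocks $B_j$ of length $h$, the last possibly shorter. Put
$$\Sigma_j=\sum_{t\in B_j}u_t,\qquad T_j=\sum_{t\in B_j}|u_t|,\qquad V_j=\Sigma_j+\sum_{i<j}\sum_{t\in B_i}w_tu_t,$$
with $V_0=T_0=0$.

By the end of block $j$, the weights of all earlier blocks are determined. The argument for (1), applied to falling and rising completions, therefore gives $|V_j|\le\eta+\delta T_j$. Since $\Sigma_j=V_j-V_{j-1}-\sum_{t\in B_{j-1}}(w_t-1)u_t$,
$$|\Sigma_j|\le2\eta+\delta T_j+2\delta T_{j-1}.$$

We take norms in $L^2(R)$. Martingale increments are orthogonal, so $\|\Sigma_j\|_2^2=\sum_{t\in B_j}\mathbb E_Ru_t^2$ and $\|T_j\|_2\le\sqrt h\,\|\Sigma_j\|_2$. As $3\delta\sqrt h\le1/2$, we obtain $\max_j\|\Sigma_j\|_2\le4\eta$. Equation (3) gives $\mathrm{TV}(P,Q)\le2\eta\sqrt J$.

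**Long lookahead.** Fix any $0<\delta<1$ and let $L$ be large. We make the weights in each block cancel the sum of the next block. Put $\ell=8\lceil1/\delta\rceil$ and $n=\ell^2\le256/\delta^2$. Form $J=\lfloor L/(2n)\rfloor$ blocks of length $2n$, and use a symmetric pair.

In block $j$, bet a constant stake $X_j$ on the first $\tau_j$ tokens. Here $\tau_j$ is the first time that the token sum within the block reaches $\pm\ell$, capped at $n$. All other stakes are zero. Set
$$X_1=e^{-J/2},\qquad X_{j+1}=\min\{\delta\tau_jX_j/\ell,\ L^{-1/4}\}.$$

The sum $\Sigma_j$ of $u_t$ over block $j$ satisfies $|\Sigma_j|\le\ell X_j$. So $\theta_j=\Sigma_{j+1}/(\delta\tau_jX_j)$ lies in $[-1,1]$, where $\Sigma_{J+1}=0$. For each betting position $t$ in block $j$, set
$$w_t=1-\delta\theta_jy_t,\qquad w_{t+n}=1+\delta\theta_jy_t.$$
All other weights are $1$. These weights are admissible and have lookahead $3n\le768/\delta^2$. Block $j$ contributes $\Sigma_j-\Sigma_{j+1}$ to $\Delta$, so $\Delta=\Sigma_1$. Since $J\ge\delta^2L/512-1$, for large $L$ we have
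$$\|\Delta\|\le2\ell e^{-J/2}\le e^{-\delta^2L/1100}.$$

It remains to separate $P$ from $Q$. The variables $\zeta_j=\log(\delta\tau_j/\ell)$ lie in $[\log\delta,\log16]$. For fair coins, Kolmogorov's inequality gives $\Pr(\tau_j\le t)\le t/n$ for $t<n$. Hence $\mathbb E\log(\tau_j/n)\ge-1$, and $\mathbb E\zeta_j\ge\log8-1>1$.

Under $P$, the conditional law of a block is within TV distance $nL^{-1/4}$ of fair coins. So $\mathbb E_P[\zeta_j\mid\text{earlier blocks}]\ge1$ for large $L$. By Azuma–Hoeffding, the event $G=\{\sum_{j<J}\zeta_j\ge3J/4\}$ has $P(G)\to1$.

Each use of the cap $L^{-1/4}$ lowers $\log X_{j+1}$ by at most $\log16$. Since $\log X_1=-J/2$ and $\log X_J\le0$, the cap is used at least $J/12$ times on $G$. Thus, on $G$,
$$\prod_t\cosh(x_t/2)\ge M:=\cosh(L^{-1/4}/2)^{J/12},$$
and $M\to\infty$.

At each prefix, the next-token distributions satisfy $\sum\sqrt{pq}=1/\cosh(x_t/2)$. It follows that $\sum_y\sqrt{P(y)Q(y)}\prod_t\cosh(x_t/2)=1$. Therefore
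$$1-\mathrm{TV}(P,Q)\le P(G^c)+\sum_{y\in G}\sqrt{P(y)Q(y)}\le P(G^c)+1/M\to0.$$

Together, the three cases give the following.

**Theorem 3 (Lookahead Threshold).** *Consider admissible weights.*

*(a) If each $w_t$ is determined by $y_{<t}$, then $\mathrm{TV}(P,Q)\le\|\Delta\|/(4(1-\delta))$.*

*(b) If $\delta\le1/6$ and the lookahead is at most $1/(36\delta^2)$, then $\mathrm{TV}(P,Q)\le2\sqrt{1+72\delta^2L}\,\|\Delta\|$.*

*(c) For each fixed $0<\delta<1$ and all large $L$, there are weights with lookahead at most $768/\delta^2$ and policies with $\|\Delta\|\le e^{-\delta^2L/1100}$ and $\mathrm{TV}(P,Q)=1-o(1)$.*

## 4 Related Work

**Preference Optimization.** DPO (Rafailov et al., 2023) rests on a one-to-one correspondence between policies and rewards modulo constants. Rafailov et al. (2024) give its token-level form. The stability of this correspondence is standard, and Theorem 3(a) is a routine extension that we include for comparison.

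**Token-level PO.** 2D-DPO (Li et al., 2024) lets the KL coefficient vary across tokens. TGDPO (Zhu et al., 2025) derives weights from a reward for the current token given its prefix. Se-DPO (Zhao et al., 2026) and GAW-PO (Dutulescu et al., 2026) both note that their weighted losses are not exact reparameterizations of a KL-regularized objective. The closest work is Huang et al. (2026), whose setting we use. Their theorem bounds the distance from the exact TwDPO solution to an RL optimum, and our results do not contradict it. We study how well the loss determines that solution. We know of no earlier lower bound for this question.

**Betting and martingale inequalities.** Proving a sharp martingale inequality through a special concave function is the method of Burkholder (1984); see Osękowski (2012). Classical martingale transforms have predictable multipliers, whereas the multipliers in $\Delta$ may depend on the future. The distinction between expected and typical growth of wealth, which separates Theorems 1 and 2, is familiar from Kelly (1956).

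## 5 Conclusion

Admissible token weights preserve the uniqueness of the policy behind an implicit reward, but they can make it exponentially sensitive to that reward. The worst-case sensitivity grows by a factor $(1-\delta^2)^{-1/2}$ per token. A stability guarantee for TwDPO that is polynomial in the response length therefore needs more than a fixed bound on the weights. For $\delta\le1/6$, limiting their lookahead to $1/(36\delta^2)$ tokens suffices, and this limit is optimal up to a constant factor.

## Limitations

Our lower bounds use constructed weights and unrestricted policies. They do not show that the attention weights of a trained model behave this way. Our upper bounds require $\delta<1$ and weights that depend on a single response, whereas AttentionPO's implemented weights can be far from uniform and also depend on the competing response.

Theorem 1 leaves a factor of order $L$. Theorem 2 is sharp only to leading order as $\delta\to0$, after $L\to\infty$. The constants $1/36$ and $768$ in Theorem 3 are not optimized.

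## A Theoretical Analysis of the Reversal Threshold

We construct a potential for the two accounts (§A.1). We use it first to bound their typical growth (§A.2) and then to attain that growth (§A.3). Throughout, $\delta$ is below a small absolute constant, and the constants in $O(\cdot)$ are absolute. We fix an absolute constant $c_1$ large enough for both (11) and (12) below, and set $c=c_1+1$.

### A.1 Constructing the Potential

For $|z|<1$, let
$$s(z)=1-\xi z\tanh(\xi z)>0,\qquad g(z)=\frac{\xi\tanh(\xi z)}{s(z)}.$$
Direct computation gives
$$1+zg=\frac1s,\qquad g'=\frac{\xi^2}{s^2},\qquad s''=-\frac{2\xi^2s}{\cosh^2(\xi z)}.$$
On the cone $|U|<A$, put $z=U/A$ and define
$$H(A,U)=\log A-\int_0^zg,\qquad \rho(A,U)=A\,s(z).$$

The function $s$ is even and concave on $[-1,1]$, with $s(0)=1$, $s(1)=0$ and $s'(1)=-\xi^2$. Since $\min\{a,b\}=A(1-|z|)$, this gives
$$\rho\le A,\qquad \rho\le\xi^2\min\{a,b\}.\tag{8}$$

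The function $\phi(z)=\exp(-\int_0^zg)$ is even and positive, with $\phi(0)=1$ and $\phi''=(g^2-g')\phi\le0$. So $1-|z|\le\phi\le1$. Its perspective $e^H=A\phi(U/A)$ is therefore concave on the cone, and
$$\min\{a,b\}\le e^H\le A.\tag{9}$$

The partial derivatives of $H$ satisfy
$$H_A=\frac1\rho,\qquad H_U=-\frac{\xi\tanh(\xi z)}\rho,\qquad H_{UU}=-\frac{\xi^2}{\rho^2}.$$
In particular, $|H_U|\le1/\rho$. Both $s$ and $\tanh(\xi z)$ are smooth on $[-1,1]$. So the partial derivatives of order $j$ of $\rho$ and of $\tanh(\xi U/A)$ are $O(A^{1-j})$ and $O(A^{-j})$, respectively. As $\rho\le A$, the partial derivatives of $H$ of order $j\in\{2,3\}$ are $O(\rho^{-j})$.

Consider a step from $(A,U)$ to $(A+\delta|u|,U+u)$ with $\omega=|u|/\rho\le2\delta$. By (8), the step stays in the cone. Since $\rho$ has bounded gradient, it changes along the step by a factor $1+O(\delta)$. In the Taylor expansion of $H$, the terms in $H_{AU}$ and $H_{AA}$ and the remainder are then $O(\delta\omega^2+\omega^3)=O(\delta^3)$.

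**Lemma 4 (One-step Expansion).** *If $\omega=|u|/\rho\le2\delta$, the step stays in the cone and changes $H$ by*
$$D=H_Uu+\delta\omega-\tfrac12\xi^2\omega^2+O(\delta^3).\tag{10}$$

The quadratic $\delta\omega-\frac12\xi^2\omega^2$ has maximum $\gamma\delta^2$, attained at $\omega=\delta/\xi^2$.

### A.2 Bounding the Typical Growth

Let $\eta=e^{-(\gamma+c\delta)\delta^2L}>\|\Delta\|$. By Lemma 1, $(A_t,U_t)$ stays in the cone. Write $H_t=H(A_t,U_t)$, so that $H_0=\log\eta$.

Lemma 4 covers only small steps, and concavity handles the rest. Fix a state and a sign. Let $u=\pm\omega\rho$, let $D$ be the resulting change in $H$, and put
$$f(\omega)=\frac{e^{\delta D}-1}\delta-H_Uu.$$
Since $e^{\delta H}$ is concave, $f$ is concave on the interval of $\omega\ge0$ for which the step stays in the cone. Also $f(0)=0$.

For $\omega\le2\delta$ we have $D=O(\delta)$, so (10) gives $f(\omega)=\delta\omega-\frac12\xi^2\omega^2+O(\delta^3)$. In particular,
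$$f(2\delta)=2(1-\xi^2)\delta^2+O(\delta^3)<0.$$
By concavity, $f(\omega)<0$ for all larger $\omega$. Thus every possible step satisfies
$$f(\omega)\le(\gamma+c_1\delta)\delta^2.\tag{11}$$

The term $H_Uu$ has conditional mean zero under $R$. Hence $\exp\big(\delta H_t-(\gamma+c_1\delta)\delta^3t\big)$ is a nonnegative supermartingale started at $\eta^\delta$. Put $Y=\eta e^{(\gamma+c_1\delta)\delta^2L}=e^{-\delta^3L}$. Ville's inequality gives
$$R\big(\max_{t\le L}e^{H_t}>\sqrt Y\big)\le Y^{\delta/2}.$$
By Lemma 1 and (9), $v_t\le2e^{H_{t-1}}$. The second bound in (2), with $m=2\sqrt Y$, now gives
$$\mathrm{TV}(P,Q)\le Y^{\delta/2}+2L\sqrt Y\le3Le^{-\delta^4L/2}.$$
This proves Theorem 2(a).

### A.3 Constructing the Reversal

Fix $\delta$ and $\beta$, let $L$ be large, and put $\eta=e^{-(\gamma-c\delta)\delta^2L}$ and $n_0=\lceil L^{3/4}\rceil$. For $t<L$, set
$$P(y_t\mid y_{<t})=\tfrac12,\qquad Q(y_t\mid y_{<t})=\tfrac12(1-x_ty_t).$$
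Then $u_t=-\log(1-x_ty_t)=x_ty_t+O(x_t^2)$, and $\mathbb E_Q[u_t\mid y_{<t}]=O(x_t^2)$.

**The stakes.** The first $L-1$ tokens form three phases.

1. For $n_1=L-1-2n_0$ tokens, stake $\delta\rho/\xi^2$ while the current state has $\rho<L^{-1/3}$, and stake zero otherwise.
2. For $n_0$ tokens, stake $L^{-1/2}$ while $\min\{a,b\}>2L^{-1/2}$, and stake zero otherwise.
3. For $n_0$ tokens, stake zero. These positions form the set $I$.

In addition, if $|\sum_{i\le t}\operatorname{sign}u_i|$ reaches $n_0$, we *abort* and set all later stakes to zero.

Both accounts stay positive on every response. In Phase 1 this follows from Lemma 4. In Phase 2 it holds because a bet lowers an account by at most $|u_t|\le2L^{-1/2}$.

**The answer and the weights.** Set $P(y_L\mid y_{<L})=\sigma(y_L/\beta)$. If $\min\{a_{L-1},b_{L-1}\}\ge1/\beta$, set $Q(y_L\mid y_{<L})=\sigma(-y_L/\beta)$. Otherwise let $Q$ agree with $P$ on the last token.

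In both cases $|u_L|\le\min\{a_{L-1},b_{L-1}\}$, so (4) holds. Lemma 3 supplies admissible weights with $w_L=1$ and $|\Delta|\le\eta$. The implicit reward $r_P(y)=\beta\log(2\sigma(y_L/\beta))$ differs from $r$ by a constant. So $P$ is the TwDPO solution for $r$, and $Q$ is the solution for $r'=r-\beta\Delta$.

It remains to show that both accounts finish above $1/\beta$ with probability $1-o(1)$. All probabilities below are under $Q$.

**Aborting is rare.** Each $\operatorname{sign}u_t$ with $t<L$ has conditional mean $-x_t$, and $x_t\le L^{-1/3}$. The total drift is at most $L^{2/3}=o(n_0)$. By Azuma–Hoeffding and a union bound, we abort with probability $o(1)$.

**Phase 1.** Each bet has $\omega=(1+O(x_t))\delta/\xi^2$ and $x_t\le\delta$. The conditional mean of $H_Uu_t$ is $O(x_t^2/\rho)=O(\delta^2\rho)$, which is $O(\delta^3)$ once $L^{-1/3}\le\delta$. By Lemma 4, each bet changes $H$ by $D=O(\delta)$, with
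$$\mathbb E_Q[D\mid y_{<t}]\ge(\gamma-c_1\delta)\delta^2.\tag{12}$$

By Azuma–Hoeffding, the martingale part of $H_{n_1}$ is at least $-L^{2/3}$ with probability $1-o(1)$. On this event, betting on all $n_1$ tokens would give
$$H_{n_1}\ge\log\eta+(\gamma-c_1\delta)\delta^2n_1-L^{2/3}=\delta^3L-O(L^{3/4}).$$
This is impossible for large $L$, because $e^{H_{n_1}}\le A_{n_1}\le1+L$. So with probability $1-o(1)$, betting stops because $\rho$ reaches $L^{-1/3}$. By (8), both accounts then enter Phase 2 above $\frac23L^{-1/3}$.

**Phase 2.** Put $x=L^{-1/2}$. Each bet changes either account by at most $3x$, with conditional mean $\delta x+O(x^2)\ge\delta x/2$. Let $W_k$ be either account after $k$ bets of this phase, and let $\nu=\delta/(18x)$. By Hoeffding's lemma, $\exp(-\nu(W_k-\delta xk/4))$ is a supermartingale, stopped when betting ends.

Ville's inequality shows that, except with probability $2e^{-\delta L^{1/6}/54}$, both accounts satisfy
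$$W_k\ge\tfrac13L^{-1/3}+\tfrac14\delta xk$$
throughout the phase. This exceeds $2x$, so all $n_0$ bets are placed unless we abort. Both accounts then finish above $\delta L^{1/4}/4\ge1/\beta$.

Hence $Q(y_L=1)=\sigma(-1/\beta)+o(1)$, which proves Theorem 2(b).
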